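\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bchi}{\boldsymbol{\chi}}

\title{Random multi-block ADMM and inexact ALM:\\ a short proof for the QP case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-block Alternating Direction Method of Multipliers (ADMM) makes one Gauss-Seidel sweep per multiplier update, and it may diverge. For strongly convex quadratic programs, Cipolla and Gondzio proved that a bounded number of randomly shuffled sweeps per update is enough to meet a geometrically decreasing tolerance, and hence to obtain almost sure convergence with logarithmic complexity. We give a short, self-contained proof of their theorem from two identities: a recursion for the primal residual and the energy balance of one sweep. The proof needs neither a diagonalization of the primal-dual iteration matrix nor a convergence theorem for randomized solvers. It treats Conjugate Gradient, Successive Over-Relaxation and its shuffled version together, and it makes no assumption on how the sweep orders are chosen.
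\end{abstract}

{\footnotesize
\noindent\textbf{Keywords}: multi-block ADMM, inexact Augmented Lagrangian Method, Successive Over-Relaxation, warm start\\
\textbf{MSC2010 Subject Classification:} 90C20 - 65K05 - 65F10
}

\section{Introduction}

This note is concerned with the quadratic program
\begin{equation}\label{eq:QP}
\min_{\bx\in\mathbb{R}^d}\ \tfrac12\bx^TH\bx+\bg^T\bx\qquad\hbox{s.t.}\quad A\bx=\bb,
\end{equation}
with a Symmetric Positive Definite (SPD) Hessian $H$ and a constraint matrix $A\in\mathbb{R}^{m\times d}$ of rank $m\geq1$.

When the variables are split into three or more blocks, the Alternating Direction Method of Multipliers (ADMM) can diverge on \eqref{eq:QP}, see \cite{CHYY}. Visiting the blocks in random order makes the expected iterates converge \cite{CLLY,MZY,SLY}, but this does not control an individual run.

Cipolla and Gondzio \cite{CG} regard ADMM as an inexact Augmented Lagrangian Method (iALM) whose inner solver is cut off after one sweep, and they propose to let that solver run longer. Let $\rho_\beta$ be the convergence factor of the exact method and let $\rho_\beta<R<1$. Their main result \cite[Th.~9]{CG} concerns Randomly Shuffled Successive Over-Relaxation (RSSOR), stopped at outer step $k$ when the expected norm of its residual is at most $R^{k+1}$. It says that the number of sweeps is bounded uniformly in $k$, and that $O(\log_R\varepsilon)$ outer steps give expected accuracy $\varepsilon$. The iterates converge almost surely (a.s.) \cite[Lemma~4]{CG}, and there are deterministic counterparts for SOR and for the Conjugate Gradient (CG) method \cite[Th.~6]{CG}.

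The proof in \cite{CG} works with the nonsymmetric primal-dual iteration matrix. Its eigenvalues are located, it is shown to be diagonalizable by means of minimal polynomials, and the accumulated errors are estimated through convolution sums and the Toeplitz Lemma. The expected rate of RSSOR is then imported from Oswald and Zhou \cite{OZ} and transferred to random right-hand sides by conditioning.

We prove the same conclusions (Theorem~\ref{th:main}) without these steps. The reason is twofold. First, of the two Karush-Kuhn-Tucker (KKT) residuals, the dual one is exactly what the stopping test controls, and the primal one evolves under a \emph{symmetric} matrix of norm $\rho_\beta$. A scalar induction therefore settles the outer iteration (Section~\ref{sec:ialm}). Second, a sweep reduces the energy norm of the error whatever its order, and there are finitely many orders. Hence nothing has to be averaged (Section~\ref{sec:inner}). As a by-product, the orders need not be independent or uniformly distributed, and with a fixed number of sweeps the error bounds hold for every run (Corollary~\ref{cor:fixed}).

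The ingredients have a long history, and our contribution is only the short route from them to the theorem of \cite{CG}. The symmetric matrix just mentioned is the classical error propagator of Uzawa's method on the augmented system, see \cite{FG} and, for a recent account, \cite{FNPS}. The closest earlier analyses are those of the inexact Uzawa method. Elman and Golub \cite{EG} treat the inner residual as a perturbation and measure it against the constraint residual, while Bramble, Pasciak and Vassilev \cite{BPV} allow any inner solver of sufficient relative accuracy. Fixed numbers of inner iterations, randomized Gauss-Seidel included, are studied for distributed problems in \cite{JMX}. Counting inner iterations through a bound on the warm-start error is the strategy of both \cite{LQ} and \cite{CG}. Finally, the energy balance \eqref{eq:energy} is the one behind the Ostrowski-Reich Theorem \cite{Varga}, and it is also the starting point of \cite{OZ}.

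\section{Augmented Lagrangian and KKT residuals}\label{sec:kkt}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\be\|_B^2:=\be^TB\be$. We fix $\beta>0$, set $H_\beta:=H+\beta A^TA$, and write $\kappa:=\|H_\beta\|\|H_\beta^{-1}\|$. The dual and primal residuals of a pair $(\bx,\bmu)$ are
\begin{equation}\label{eq:res}
\bs:=H\bx+\bg-A^T\bmu,\qquad \bp:=A\bx-\bb .
\end{equation}
The affine map $(\bx,\bmu)\mapsto(\bs,\bp)$ is invertible: if $H\bu=A^T\bv$ and $A\bu=0$, then $\bu^TH_\beta\bu=0$, so $\bu=0$ and, by the rank assumption, $\bv=0$. Thus \eqref{eq:QP} has a unique KKT point $(\overline\bx,\overline\bmu)$, and the distance to it is at most a constant times $\|\bs\|+\|\bp\|$.

\begin{definition}
A random pair $(\bx,\bmu)$ is an \emph{expected $\varepsilon$-accurate primal-dual solution} if $\E\|\bs\|\leq\varepsilon$ and $\E\|\bp\|\leq\varepsilon$.
\end{definition}

Minimizing the Augmented Lagrangian
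\[
\mathcal{L}_\beta(\bx,\bmu^k)=\tfrac12\bx^TH\bx+\bg^T\bx-(\bmu^k)^T(A\bx-\bb)+\tfrac\beta2\|A\bx-\bb\|^2
\]
over $\bx$ amounts to solving
\begin{equation}\label{eq:system}
H_\beta\bx=\bchi^k,\qquad \bchi^k:=A^T\bmu^k+\beta A^T\bb-\bg .
\end{equation}
The exact method takes the solution as $\bx^{k+1}$ and sets $\bmu^{k+1}=\bmu^k-\beta(A\bx^{k+1}-\bb)$. This is an affine iteration with matrix
\[
G_\beta=\begin{bmatrix}0&H_\beta^{-1}A^T\\0&S\end{bmatrix},\qquad S:=I-\beta AH_\beta^{-1}A^T .
\]
As in \cite{CG}, $\rho_\beta$ denotes the spectral radius of $G_\beta$. We need one fact about it.

\begin{lemma}\label{lem:S}
$\rho_\beta=\|S\|<1$.
\end{lemma}
\begin{proof}
The equality holds because $G_\beta$ is block triangular and $S$ is symmetric. The matrix $K:=\sqrt\beta AH_\beta^{-1/2}$ has full row rank, and $\|K\|\leq1$ since $\beta A^TA\preceq H_\beta$. Hence the eigenvalues of $S=I-KK^T$ lie in $[0,1)$.
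\end{proof}

\section{Inexact ALM (iALM)}\label{sec:ialm}

Let $(\bx^0,\bmu^0)$ be given. At step $k$, an iterative solver for \eqref{eq:system} is started from $\bx^{k+1,0}:=\bx^k$ and produces points $\bx^{k+1,j}$ with residuals
\[
\br^{k,j}:=H_\beta\bx^{k+1,j}-\bchi^k,\qquad j\geq0 .
\]
After $j_k\geq0$ inner iterations, the iALM sets
\begin{equation}\label{eq:ialm}
\bx^{k+1}:=\bx^{k+1,j_k},\qquad \bmu^{k+1}:=\bmu^k-\beta(A\bx^{k+1}-\bb).
\end{equation}
The solver may be random; if it is not, the expectations below can be dropped. We write $\bs^k,\bp^k$ for the residuals \eqref{eq:res} of $(\bx^k,\bmu^k)$. The next lemma holds whatever the solver does.

\begin{lemma}\label{lem:identities}
For every $k\geq0$,
\begin{equation}\label{eq:firstlast}
\br^{k,0}=\bs^k+\beta A^T\bp^k,\qquad \br^{k,j_k}=\bs^{k+1},
\end{equation}
and
\begin{equation}\label{eq:recursion}
\bp^{k+1}=S\bp^k+AH_\beta^{-1}(\bs^{k+1}-\bs^k).
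\end{equation}
\end{lemma}
\begin{proof}
To get \eqref{eq:firstlast}, evaluate $H_\beta\bx-\bchi^k=H\bx+\bg-A^T\big(\bmu^k-\beta(A\bx-\bb)\big)$ at $\bx^k$ and at $\bx^{k+1}$. The difference of the two equalities is
\[
H_\beta(\bx^{k+1}-\bx^k)=\bs^{k+1}-\bs^k-\beta A^T\bp^k,
\]
and multiplication by $AH_\beta^{-1}$ gives \eqref{eq:recursion}.
\end{proof}

From now on we fix $R$ with $\rho_\beta<R<1$ and define
\begin{equation}\label{eq:constants}
\gamma:=\frac{2\|AH_\beta^{-1}\|}{R-\rho_\beta},\qquad
\Gamma:=1+\beta\gamma\|A\|,\qquad
C:=\max\Big\{1,\ \|\bs^0\|,\ \frac{\|\bp^0\|}{\gamma}\Big\}.
\end{equation}
Geometric decay of the dual residual passes to the primal residual, and so to the residual of the warm start:

\begin{lemma}\label{lem:outer}
Let $k\geq0$. If $\E\|\bs^i\|\leq CR^i$ for $1\leq i\leq k$, then
\[
\E\|\bp^k\|\leq\gamma CR^k\qquad\hbox{and}\qquad \E\|\br^{k,0}\|\leq\Gamma CR^k .
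\]
\end{lemma}
\begin{proof}
We have $\|\bs^0\|\leq C$ and $\|\bp^0\|\leq\gamma C$. If $i<k$ and $\E\|\bp^i\|\leq\gamma CR^i$, then \eqref{eq:recursion} and Lemma~\ref{lem:S} give
\[
\E\|\bp^{i+1}\|\leq\big(\rho_\beta\gamma+2\|AH_\beta^{-1}\|\big)CR^i=\gamma CR^{i+1}.
\]
This proves the first bound by induction. The second follows from \eqref{eq:firstlast}.
\end{proof}

\section{The inner linear system}\label{sec:inner}

\subsection{SOR, Randomly Shuffled SOR and CG}

Consider a system $B\by=\bchi$ with $B=H_\beta$. Let $\overline\by$ be its solution, and write $\be^j:=\by^j-\overline\by$ and $\br^j:=B\be^j$ for the error and the residual of an iterate $\by^j$.

Partition the variables into $n$ blocks and let $D$ be the block diagonal of $B$, which is SPD. For an order $\sigma$ of the blocks, let $L_\sigma$ have $(i,\ell)$ block $-B_{i\ell}$ if $\ell$ precedes $i$ in $\sigma$, and zero otherwise. Thus $B=D-L_\sigma-L_\sigma^T$. For a fixed $\omega\in(0,2)$, an SOR sweep in the order $\sigma$ is
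\begin{equation}\label{eq:sor}
\by^{j+1}=\by^j-M_\sigma^{-1}\br^j,\qquad M_\sigma:=\omega^{-1}D-L_\sigma .
\end{equation}
Here $M_\sigma$ is invertible, being block triangular after reordering, with SPD diagonal blocks. Classical SOR always uses the same order, whereas RSSOR draws the orders independently and uniformly. We allow each sweep of each outer step its own order, with an \emph{arbitrary} joint distribution, and we call all these methods SOR.

The CG iterate $\by^j$ is the minimizer of $\|\by-\overline\by\|_B$ over $\by^0+\mathcal{K}_j$, where $\mathcal{K}_j:=\operatorname{span}\{\br^0,B\br^0,\dots,B^{j-1}\br^0\}$, see \cite[Ch.~6]{Saad}. One computation covers both solvers.

\begin{lemma}\label{lem:inner}
There is $q\in(0,1)$, depending only on $B$, the partition and $\omega$, such that CG, and SOR with any sequence of orders, satisfy
\[
\|\br^j\|\leq\sqrt\kappa\,q^j\|\br^0\|\qquad\hbox{for all }\bchi,\ \by^0\hbox{ and }j\geq0 .
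\]
\end{lemma}
\begin{proof}
Let $M$ be invertible and $\bu:=M^{-1}B\be$. Since $B\be=M\bu$,
\begin{equation}\label{eq:energy}
\|\be\|_B^2-\|\be-\bu\|_B^2=\bu^T(M+M^T-B)\bu .
\end{equation}
The matrix $M+M^T-B$ is SPD for $M=M_\sigma$, where it equals $(2/\omega-1)D$, and for $M=\|B\|I$. For each of these finitely many $M$, the map $I-M^{-1}B$ strictly decreases the $B$-norm of every $\be\neq0$. By compactness of the unit sphere, the operator $B$-norms of these maps are bounded by a common $q\in(0,1)$.

Hence $\|\be^{j+1}\|_B\leq q\|\be^j\|_B$ for SOR. The same is true for CG, because the point $\by^j-\br^j/\|B\|$ lies in $\by^0+\mathcal{K}_{j+1}$. To conclude, use
\begin{equation}\label{eq:norms}
\lambda_{\min}(B)\|\be\|_B^2\leq\|B\be\|^2\leq\lambda_{\max}(B)\|\be\|_B^2
\end{equation}
for $\be=\be^0$ and $\be=\be^j$.
\end{proof}

\subsection{Using SOR and CG in iALM}

We can now prove the main result, which contains Theorems~6 and~9 of \cite{CG}.

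\begin{theorem}\label{th:main}
Let $\beta>0$ and $\rho_\beta<R<1$. Run the iALM \eqref{eq:ialm} with CG or SOR (in particular, with RSSOR), taking $j_k$ equal to
\[
\overline j^{\,k}:=\min\{j\geq0\,:\,\E\|\br^{k,j}\|\leq R^{k+1}\}.
\]
Then, for every $k$, this minimum exists and
\[
\overline j^{\,k}\leq\overline j:=\Big\lceil\log_q\frac{R}{\sqrt\kappa\,\Gamma C}\Big\rceil ,
\]
with $q$ from Lemma~\ref{lem:inner} and the constants \eqref{eq:constants}. Moreover,
\begin{equation}\label{eq:rate}
\E\|\bs^k\|\leq CR^k,\qquad \E\|\bp^k\|\leq\gamma CR^k .
\end{equation}
Consequently, $O(\log_R\varepsilon)$ outer steps, and $O(\log_R\varepsilon)$ inner iterations in total, yield an expected $\varepsilon$-accurate primal-dual solution, and $(\bx^k,\bmu^k)\to(\overline\bx,\overline\bmu)$ a.s.
\end{theorem}
\begin{proof}
Suppose that the minimum exists at all steps before $k$. By \eqref{eq:firstlast}, the stopping test says that $\E\|\bs^i\|\leq R^i\leq CR^i$ for $1\leq i\leq k$. Lemma~\ref{lem:outer} therefore applies. It gives \eqref{eq:rate} and, together with Lemma~\ref{lem:inner},
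\begin{equation}\label{eq:key}
\E\|\br^{k,j}\|\leq\sqrt\kappa\,q^j\,\E\|\br^{k,0}\|\leq\sqrt\kappa\,q^j\,\Gamma CR^k .
\end{equation}
For $j=\overline j$ the right-hand side is at most $R^{k+1}$. So $\overline j^{\,k}$ exists and is at most $\overline j$, which completes the induction.

By \eqref{eq:rate}, expected accuracy $\varepsilon$ holds once $k\geq\log_R\big(\varepsilon/(C\max\{1,\gamma\})\big)$, and $k$ outer steps cost at most $k\overline j$ inner iterations. Finally, $\sum_k(\|\bs^k\|+\|\bp^k\|)$ has finite expectation, so it is finite a.s. Thus the residuals tend to zero a.s., and the iterates converge by the observation following \eqref{eq:res}.
\end{proof}

Positive definiteness of $H$ was used only through $H\succeq0$ and $H_\beta\succ0$. The theorem therefore holds, with the same proof, for every positive semidefinite $H$ with $\ker H\cap\ker A=\{0\}$.

\subsection{Explicit rates for the inner solver}

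The proof of Theorem~\ref{th:main} is complete, and this subsection concerns only the size of $\overline j$. The solver enters through the first inequality in \eqref{eq:key} alone, so any known rate can be inserted there. For CG with $\kappa>1$, the bound $\|\be^j\|_B\leq2q^j\|\be^0\|_B$ with $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, see \cite[Th.~6.29]{Saad}, allows this value of $q$ if $\Gamma$ is doubled in the formula for $\overline j$. For RSSOR one can use the dimension-free rate of Oswald and Zhou \cite[Th.~4]{OZ}, as is done in \cite{CG}. They state it for scalar blocks, so we verify it for general blocks, following their plan of averaging $L_\sigma L_\sigma^T$.

\begin{lemma}\label{lem:OZ}
Let $\lambda_1\geq\lambda_d$ be the extreme eigenvalues of $D^{-1/2}H_\beta D^{-1/2}$. For RSSOR, Theorem~\ref{th:main} holds with $q$ replaced by
\[
\overline q:=\Big(1-\frac{\omega(2-\omega)\lambda_d}{(1+\omega\lambda_1)^2}\Big)^{1/2}.
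\]
\end{lemma}
\begin{proof}
The change of variable $\by\mapsto D^{1/2}\by$ preserves the sweeps and the energy norm. To study one sweep we may thus assume $D=I$. Then $W:=L_\sigma+L_\sigma^T=I-B$ has zero diagonal blocks, and $\|W\|\leq\lambda_1$ because $\lambda_1\geq1$.

The $(i,i')$ block of $L_\sigma L_\sigma^T$ is the sum of $W_{i\ell}W_{\ell i'}$ over the $\ell$ that precede both $i$ and $i'$. A given $\ell\notin\{i,i'\}$ does so with probability $1/3$ if $i\neq i'$, and $1/2$ if $i=i'$. Writing $\operatorname{Diag}$ for the block diagonal part, we get
\[
\E(M_\sigma M_\sigma^T)=\omega^{-2}I-\omega^{-1}W+\tfrac13W^2+\tfrac16\operatorname{Diag}(W^2)\preceq(\omega^{-1}+\lambda_1)^2I .
\]
Fix $\be$, and let $\br:=B\be$ and $\bu:=M_\sigma^{-1}\br$. By the Cauchy-Schwarz inequality,
\[
\|\br\|^4=\big(\E(\bu^TM_\sigma^T\br)\big)^2\leq(\omega^{-1}+\lambda_1)^2\|\br\|^2\,\E\|\bu\|^2 .
\]
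Since $\|\br\|^2\geq\lambda_d\|\be\|_B^2$, identity \eqref{eq:energy} yields $\E\|\be-\bu\|_B^2\leq\overline q^{\,2}\|\be\|_B^2$, and hence $\E\|\be-\bu\|_B\leq\overline q\|\be\|_B$. In RSSOR each order is independent of the error on which it acts, so $\E\|\be^j\|_B\leq\overline q^{\,j}\E\|\be^0\|_B$. In the original variables, \eqref{eq:norms} now gives the first inequality in \eqref{eq:key} with $\overline q$.
\end{proof}

For scalar blocks and $\omega=1$, the sharper expected energy rate $\overline q^{\,2}=1-\min\{\lambda_d,1/2\}$ of Li and Sun \cite[Cor.~3.7]{LS} can be inserted in the same way.

\section{(Random) ADMM with several sweeps}\label{sec:admm}

Minimizing $\mathcal{L}_\beta(\cdot,\bmu^k)$ over each block in turn, in the order $\sigma$, is the sweep \eqref{eq:sor} with $\omega=1$. Multi-block ADMM and its randomly permuted version are therefore the case $\omega=1$, $j_k\equiv1$ of \eqref{eq:ialm}. The remedy tested numerically in \cite[Sec.~6]{CG} is to take $j_k\equiv J$ for a larger $J$, with no stopping test. Our lemmas cover this scheme directly. The resulting statement is of the type known for inexact Uzawa methods \cite{BPV}.

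\begin{corollary}\label{cor:fixed}
Let $\rho_\beta<R<1$, and run the iALM with $J\geq\log_q\big(R/(\sqrt\kappa\,\Gamma)\big)$ SOR sweeps at each step. Then, for every sequence of orders and every $k$,
\[
\|\bs^k\|\leq CR^k,\qquad\|\bp^k\|\leq\gamma CR^k .
\]
The threshold for $J$ does not depend on $\bg$, $\bb$ or the starting point.
\end{corollary}
\begin{proof}
Once the orders are fixed, the run is deterministic. If $\|\bs^i\|\leq CR^i$ for all $i\leq k$, then Lemmas~\ref{lem:outer} and~\ref{lem:inner} give $\|\bp^k\|\leq\gamma CR^k$ and
\[
\|\bs^{k+1}\|=\|\br^{k,J}\|\leq\sqrt\kappa\,q^J\,\Gamma CR^k\leq CR^{k+1}.
\]
The bounds follow by induction. The numbers $q$, $\kappa$ and $\Gamma$ involve only $H$, $A$, $\beta$, $R$, $\omega$ and the partition.
\end{proof}

Theorem~\ref{th:main}, with $q$ from Lemma~\ref{lem:inner}, can likewise be applied to each fixed sequence of orders. It then shows that the computable test $\|\br^{k,j}\|\leq R^{k+1}$ may replace the test in expectation. On every run it is met within $\overline j$ sweeps, and \eqref{eq:rate} holds without expectations.

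\section{Conclusions}

The uniform bound of Cipolla and Gondzio on the inner iterations of the iALM follows from the residual recursion \eqref{eq:recursion} and the energy balance \eqref{eq:energy}. By the first, each inner solve starts with an expected residual at most a constant times its tolerance. By the second, a constant number of iterations removes that factor. Random shuffling can improve the estimate of this number, but the convergence of the method does not depend on it.

\end{document}
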